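# Monte Carlo UCB for Random-Length Episodic MDPs: A Counterexample, a Repair and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo UCB (MC-UCB) estimates action values by averaging episodic returns, and explores by adding a confidence bonus to these averages. Dong, Wang and Ross (2022) state that its Q and V estimates converge almost surely to the optimal values whenever optimal policies never revisit a state. We show that this statement is false, even for a deterministic MDP in which every episode lasts three steps. We then prove the full conclusion, for the same class of MDPs, for a repaired algorithm. The repair caps the count inside the logarithm of the bonus and changes the treatment of looping episodes. The proof uses a telescoping sum, the strong law of large numbers and one counting bound. On tree-shaped MDPs the repair has no effect, so there the proof covers the original algorithm.

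## 1 Introduction

Tabular Q-learning converges under mild conditions, while Monte Carlo control is more delicate. A Monte Carlo return depends on every later action in the episode, so exploration at one state biases the estimates at the states before it. A convergence proof has to show that this bias disappears.

Dong, Wang and Ross (2022) study this question for MC-UCB in Optimal Policy Feed-Forward (OPFF) MDPs. Their Theorem 1 asserts that every Q estimate and every V estimate converges almost surely to its optimal value. **This theorem cannot be proved as stated, because it is false.** Two states can explore in exactly the same episodes, forever. The exploratory action at the first state is then always followed by a bad action at the second, and its value is never learned.

Our main result is a short proof of a corrected theorem. It keeps their hypothesis on the MDP and both of their conclusions. Rewards need only have finite means, and optimal actions need not be unique. What changes is the algorithm: after the agent takes an action that it has tried only $j$ times, it uses at most $\log j$ in its bonus for the rest of the episode. Only $O(\log j)$ of that action's first $j$ returns are then affected by later mistakes, and these vanish in the average.

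Our second contribution concerns the unmodified algorithm. We prove that it converges on trees, and we give counterexamples showing that neither half of the repair can simply be omitted. An appendix shows that the original algorithm can fail even in an acyclic MDP with a unique optimal policy.

## 2 Preliminaries

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ and a terminal state. A *pair* $p=(s,a)$ consists of a non-terminal state and an action. Each play of a pair draws a reward and a next state afresh from a fixed law. The reward has finite mean $\bar r(s,a)$, and the next state has distribution $P(\cdot\mid s,a)$. Episodes start at $s_0$. We discard states that cannot be reached from $s_0$, since they receive no returns.

The optimal expected total rewards are finite, vanish at the terminal state, and satisfy
$$
Q^*(s,a)=\bar r(s,a)+\sum_{s'}P(s'\mid s,a)V^*(s'),\qquad V^*(s)=\max_a Q^*(s,a).
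$$
Put $\Delta(s,a)=V^*(s)-Q^*(s,a)$. A pair is *optimal* if $\Delta(s,a)=0$, and is a *mistake* otherwise.

The MDP is **OPFF** if optimal policies never revisit a state. Formally, the directed graph of the possible transitions of optimal pairs is acyclic (Wang et al., 2022).

Besides the strong law of large numbers (SLLN), we use *optional skipping* (Doob, 1936). Suppose that plays of a fixed pair are selected, each using only information available before its outcome is drawn. Then the selected outcomes form an i.i.d. sequence with the law of that pair, or an initial segment of such a sequence.

### 2.1 The MC-UCB Framework

After each episode, MC-UCB stores, for every pair played, the total reward collected from its first play onward. Let $N(s,a)$ be the number of returns stored for $(s,a)$, and let $Q(s,a)$ be their average, initially $0$. Put
$$
N(s)=\sum_aN(s,a),\qquad V(s)=\sum_a\frac{N(s,a)}{N(s)}\,Q(s,a).
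$$
These tables stay fixed during an episode. At step $t$ the agent plays an action maximizing the *index*
$$
Q(s_t,a)+\sqrt{\frac{C\log m_t}{N(s_t,a)}},\tag{1}
$$
where $C>0$ and untried actions have index $+\infty$.

The *original algorithm*, Algorithm 2 of Dong et al. (2022), uses $m_t=N(s_t)$. An arbitrary initial policy gives the first action at each state. When a loop is detected, the algorithm plays $\arg\max_a Q(s_t,a)$ instead. It stops an episode after $M$ steps, where $M$ depends on the number of states, and stores the partial returns.

## 3 Related Work

The closest works are Dong et al. (2022) and Wang et al. (2022). The latter introduced OPFF MDPs and proved that Monte Carlo with exploring starts converges on them. From these papers we take the backward induction along optimal transitions and the idea of controlling suboptimal actions by the one-sided bound $\limsup Q\le Q^*$. We know of no other proof or earlier refutation of the MC-UCB theorem. For recent counterexamples with exploring starts, see Oliviers and Vinnicombe (2026).

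Our other tools are standard. Identity (3) is a pathwise form of the performance difference lemma (Kakade and Langford, 2002), and (5) is the usual UCB counting bound (Auer et al., 2002). Together they replace three parts of the argument of Dong et al.: the decomposition over successor states, the decomposition over policies, and the estimation of two sums of indicators.

The mechanism of our counterexample has precedents in games. Douglas et al. (2024) show that symmetric UCB players can act in lockstep. Kovařík and Lisý (2018) show that no-regret selection at every node does not guarantee convergence of simultaneous-move tree search, and that unbiased payoff observations restore it.

On trees, MC-UCB is essentially UCT (Kocsis and Szepesvári, 2006). Variants for graphs in which paths merge were studied by Childs et al. (2008) and Saffidine et al. (2012), who also show that some ways of sharing statistics fail. Tran et al. (2026) prove convergence on such graphs using polynomial bonuses and backed-up value estimates. Our repair keeps the logarithmic bonus and uses no backups.

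## 4 Almost Sure Convergence for OPFF MDPs

We make two changes to the algorithm. The main one is to use in (1) the count
$$
m_t=\max\Big\{1,\ \min\big\{N(s_t),\,N(s_0,a_0),\dots,N(s_{t-1},a_{t-1})\big\}\Big\},\tag{2}
$$
which requires only a running minimum. The other replaces the loop rule and the time limit, and has no effect in acyclic MDPs.

> **Algorithm 1: Capped MC-UCB.** Fix $C>0$ and $M\ge|\mathcal S|$, and repeat:
>
> 1. Starting from $s_0$, play actions maximizing (1), with $m_t$ given by (2). Break ties arbitrarily.
> 2. Stop at the terminal state. Failing that, *cut off* the episode once $M$ consecutive steps have all repeated pairs played earlier in the episode.
> 3. Store the first-visit return of each pair played. If the episode was cut off and this is the pair's $j$-th return, subtract $\sqrt j$ before storing it.

**Theorem 1 (Almost sure convergence of capped MC-UCB).** *Run Algorithm 1 on an OPFF MDP. With probability one, every pair $(s,a)$ is played infinitely often, $Q(s,a)\to Q^*(s,a)$, and $V(s)\to V^*(s)$.*

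**Proof.** All limits below are almost sure, and implied constants may depend on the run.

*Step 1: Only later mistakes bias an estimate.* Let $r_u$ be the reward at step $u$ of an episode, and put $\xi_u=r_u+V^*(s_{u+1})-Q^*(s_u,a_u)$. Fix a pair $p$. Suppose that the $j$-th episode containing $p$ first plays it at step $t$ and ends in state $s_T$. By telescoping, the stored return equals
$$
Q^*(p)-d_j+\sum_{u=t}^{T-1}\xi_u,\qquad
d_j=\sum_{u=t+1}^{T-1}\Delta(s_u,a_u)+\mathbb I\{\text{cut off}\}\big(V^*(s_T)+\sqrt j\,\big).\tag{3}
$$
Episodes have length at most $L=(M+1)|\mathcal S||\mathcal A|$, so $0\le d_j\le2\sqrt j$ for large $j$. If no mistake follows step $t$, then by OPFF the episode terminates in fewer than $M$ further steps. It is then not cut off, and $d_j=0$.

For each pair $q$, select the plays of $q$ made at or after the first play of $p$ in their episode. By optional skipping, their values $\xi_u$ are i.i.d. with mean zero. The first $j$ episodes containing $p$ supply at most $Lj$ of them, so their sum is $o(j)$ by the SLLN. Summing over $q$ shows that, if $N(p)\to\infty$, then
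$$
Q(p)=Q^*(p)-\frac1{N(p)}\sum_{j\le N(p)}d_j+o(1),
\qquad\text{and hence}\qquad \limsup Q(p)\le Q^*(p).\tag{4}
$$

*Step 2: Every pair is played infinitely often.* Eventually, episodes contain only pairs that are played infinitely often. Thus $N(s_t,a_t)$ and $m_t$ tend to infinity, uniformly in $t$, and $Q(s_t,a_t)$ stays bounded above by (4).

Suppose that the agent acts at $s$ infinitely often but plays $(s,b)$ only finitely often. Then $Q(s,b)$ and $N(s,b)$ are eventually constant. At visits to $s$, the index of $b$ minus the index of the action played is
$$
Q(s,b)-Q(s,a_t)+\sqrt{C\log m_t}\,\big(N(s,b)^{-1/2}-N(s,a_t)^{-1/2}\big).
$$
This tends to $+\infty$, or equals $+\infty$ if $b$ is untried, which is a contradiction. So every action at $s$ is played infinitely often.

By optional skipping, the first plays of these actions in their episodes lead infinitely often to every possible successor. No episode is cut off directly after a first play. The claim therefore spreads from $s_0$ to all states.

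*Step 3: Later mistakes are rare.* Call a state $s$ *settled* if $Q(s,a^*)\to V^*(s)$ for some optimal action $a^*$. Let $(s,b)$ be a mistake at a settled state. By (4), eventually $Q(s,a^*)-Q(s,b)\ge\Delta(s,b)/2$. From then on, $b$ can be played only if its bonus covers this difference, which requires
$$
N(s,b)\le\frac{4C\log m_t}{\Delta(s,b)^2}.\tag{5}
$$
Now take any pair $p$. In the first $j$ episodes containing $p$, definition (2) gives $m_t\le j$ at every step after $p$ is played. Each episode containing $(s,b)$ increases $N(s,b)$. So, by (5), only $O(\log j)$ of these $j$ episodes play $(s,b)$ after $p$.

Let $D(p)$ be the set of non-terminal states that can be entered by playing $p$ and then only optimal actions. The first mistake after $p$, if there is one, occurs in $D(p)$. If all states of $D(p)$ are settled, then only $O(\log j)$ of $d_1,\dots,d_j$ are nonzero, and their sum is $O(\sqrt j\log j)$. By (4),
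$$
\text{all states of }D(p)\text{ are settled}\quad\Longrightarrow\quad Q(p)\to Q^*(p).\tag{6}
$$

*Step 4: Induction.* Order the states so that optimal transitions go forward. If $(s,a^*)$ is optimal, then $D(s,a^*)$ contains only states after $s$. By (6) and backward induction, every state is settled. Then (6) gives $Q(p)\to Q^*(p)$ for every pair $p$.

Finally, $m_t\le N(s_t)$ once $s_t$ has a stored return, so (5) gives $N(s,b)=O(\log N(s))$ for every mistake $(s,b)$. Mistakes thus have vanishing weight in $V(s)$, and $V(s)\to V^*(s)$. ∎

The same proof gives results for the unmodified algorithm.

**Corollary 1.** *Run the original algorithm with $M\ge|\mathcal S|$ on an MDP whose full transition graph is acyclic. The following hold with probability one.*

*(i) Every pair $p$ is played infinitely often, and $\limsup Q(p)\le Q^*(p)$. Moreover, $Q(p)\to Q^*(p)$ if and only if, among the episodes containing $p$, the fraction with a mistake after $p$ tends to zero.*

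*(ii) If each non-terminal state other than $s_0$ can be entered from only one pair, then all Q and V estimates converge to their optimal values.*

**Proof.** No loop or cut-off occurs, and Steps 1 and 2 apply unchanged with $m_t=N(s_t)$. Here $d_j$ is zero if no mistake follows $p$, and otherwise lies between two positive constants. So (4) gives (i).

In (ii), every episode that visits $s_t$ must contain all the pairs $(s_u,a_u)$ with $u<t$. Hence $N(s_t)\le N(s_u,a_u)$, the two algorithms coincide, and Theorem 1 applies. ∎

A finite-horizon MDP becomes acyclic when the time is included in the state. Theorem 1 therefore covers all finite-horizon MDPs, with (2) as the only change to the algorithm.

## 5 Counterexamples for the Original Algorithm

### 5.1 The Diamond

The non-terminal states are $x,u,v,y$, the actions are $a,b$, and episodes start at $x$.

| State | Action $a$ | Action $b$ |
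|---|---|---|
| $x$ | reward $0$, go to $u$ | reward $0$, go to $v$ |
| $u$ or $v$ | reward $0$, go to $y$ | reward $0$, go to $y$ |
| $y$ | reward $\rho$, terminate | reward $0$, terminate |

Given $C>0$, choose any $\rho>0$ outside the countable set
$$
\big\{\sqrt{C\log(i+j)}\,(j^{-1/2}-i^{-1/2}):\ i,j=1,2,\dots\big\}.
$$
This choice serves only to exclude ties between indices at $y$. The MDP is deterministic and acyclic, hence OPFF. Take $M\ge3$, so that loops and truncation play no role.

**Proposition 1.** *For every initial policy and tie-breaking rule, the original algorithm keeps $Q=0$ forever for one of the actions at $x$, and $V=0$ forever at the state to which that action leads. Both optimal values equal $\rho$.*

**Proof.** The two branches at $x$ are symmetric, so we may label them so that the first episode plays the same action at $x$ and at $y$. The second episode plays the untried action at both.

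Suppose that $x$ and $y$ have played the same action in every episode so far. The return from $x$ always equals the return from $y$, so the two states have identical counts, estimates and indices. The maximizing action is unique by the choice of $\rho$, so they play the same action again.

By induction, every episode through $(x,b)$ and $v$ ends with $(y,b)$ and has return $0$. Thus $Q(x,b)=V(v)=0$, whereas $Q^*(x,b)=V^*(v)=\rho$. ∎

By Corollary 1(i), every pair is played infinitely often, so the failure is not a lack of visits.

The example also locates the error in the proof of Dong et al. From $V(s')\to V^*(s')$, they infer that the returns from $s'$ have the same limiting average over the episodes that enter $s'$ through a given pair. But an average can converge to one value while the average over a subsequence converges to another. Here $V(y)\to\rho$, because $(y,b)$ is played only logarithmically often. Yet every episode entering $y$ from $v$ has return $0$.

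### 5.2 A Cheap Loop

The original time limit causes a separate failure. Given $M$, take one non-terminal state with two actions. *Exit* terminates with reward $-1$, and *stay* returns to the state with reward $-1/(2M)$. Exit is the unique optimal action, so the MDP is OPFF.

Let the initial policy be exit. The second episode tries stay, and the loop rule keeps choosing stay because its estimate $0$ exceeds $-1$. The stored return is $-1/2$. Stay remains greedy, and every later episode that begins with it also returns $-1/2$. Thus $Q(\text{stay})=-1/2$ forever, while $Q^*(\text{stay})=-1-1/(2M)$. Capping the bonus alone does not prevent this, which is why Algorithm 1 charges for a cut-off.

## 6 Conclusion

The OPFF condition does not make the original MC-UCB algorithm converge to the optimal values. Capping the bonus and adjusting the cut-off restores almost sure convergence on every OPFF MDP, with a short proof.

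Our acyclic counterexamples rely on exact coincidences between exploration times. We have not determined whether independent reward noise or random starting states, as in Blackjack, are enough to make the original algorithm converge. Nor do we know whether its estimate $V(s_0)$ always converges to $V^*(s_0)$ on acyclic MDPs.

## Appendix A: Failure with a Unique Optimal Policy

The diamond has several optimal policies. The theorem of Dong et al. allows this, but their proof treats optimal actions as unique. The next example shows that uniqueness does not remove the problem. Nothing in the main text depends on it.

Episodes start at $z$. As in board games, the available actions depend on the state.

| State | Action $a$ | Action $b$ | Action $c$ |
|---|---|---|---|
| $z$ | reward $4/3$, terminate | reward $0$, go to $x$ | reward $0$, go to $y$ |
| $x$ | reward $0$, terminate | reward $-2/3$, go to $y$ | unavailable |
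| $y$ | reward $0$, terminate | reward $-1$, terminate | reward $-1$, terminate |

The MDP is deterministic and acyclic, and $a$ is the unique optimal action everywhere. Take $M\ge3$. Break all ties, including those among untried actions, in the order $b,c,a$.

**Proposition 2.** *There are arbitrarily small $C>0$ for which the original algorithm has $Q(x,b)\to-1$, although $Q^*(x,b)=-2/3$.*

Multiplying the rewards by $\lambda>0$ and $C$ by $\lambda^2$ does not change the actions played. So there is such an example for every $C>0$.

## Appendix B: Proof of Proposition 2

Assume $C\le1/2$. All implied constants are independent of $C$.

*The schedule at $z$.* Write $n_j=N(z,j)$ and $n=n_b+n_c$. For $j\in\{b,c\}$, let $\ell_j=-n_jQ(z,j)$ be the total loss under $j$, and put $\theta_j=n_j+\frac32\ell_j$. A mistake at $x$ or $y$ has estimate at most $-2/3$, while $a$ has estimate $0$ there. So a mistake is replayed only when its count is at most $\frac94C\log n$, and therefore $\ell_b+\ell_c=O(\log n)$.

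We claim that, once $n$ exceeds an absolute constant,
$$
z\text{ plays }i\in\{b,c\}\quad\Longrightarrow\quad\theta_i\le\min(\theta_b,\theta_c)+\tfrac12.\tag{7}
$$
Put $H=4/3$, $\beta=\sqrt{C\log N(z)}$ and $\varphi_j=H\sqrt{n_j}+\ell_j/\sqrt{n_j}$, so that $\varphi_j^2=H^2\theta_j+\ell_j^2/n_j$. The index of $j$ minus the index of $a$ has the sign of
$$
\beta\big(1-\sqrt{n_j/n_a}\big)-\varphi_j.
$$
Playing $i$ therefore requires $H^2\theta_i\le\beta^2$. In particular $n=O(\beta^2)$, whereas $N(z)\ge e^{2\beta^2}$.

Let $n\to\infty$, so that $\beta\to\infty$. Action $a$ was last played at $z$ at most $n+1$ episodes ago. At that time, $\beta^2$ was smaller by only $o(1)$, and $n_j/n_a$ was exponentially small in $\beta^2$. So at that time $\varphi_j^2\ge\beta^2-o(1)$ for both $j\in\{b,c\}$. Since $\ell_j\le\frac53n_j$ gives $\varphi_j^2\le9n_j$, we also had $n_j\ge\beta^2/10$, and hence $\ell_j^2/n_j=o(1)$. As $\theta_j$ never decreases, $H^2\theta_j\ge\beta^2-o(1)$ still holds now. This proves (7).

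Each episode increases $\theta_j$ by at most $7/2$, so (7) gives $\theta_b-\theta_c=O(1)$. Since $N(x)=n_b$ and $N(y)=n_c+N(x,b)$,
$$
N(y)-N(x)=O(\log n).\tag{8}
$$

*The schedules at $x$ and $y$.* For integers $m\ge1$, $h\in\{1,2\}$ and $N>hm$, let
$$
F_h(N,m)=\sqrt{\log N}\,\big(m^{-1/2}-(N-hm)^{-1/2}\big).
$$
Let $\sigma(m,\delta)$ be the least $N$ with $\sqrt C\,F_1(N,m)\ge\delta$. Let $\tau_m$ be the least $N$ with $\sqrt C\,F_2(N,m)\ge1$, and put $\tau_0=0$. Each inequality, once true, stays true for larger $N$.

As $C\to0$, uniformly in $m\ge1$ and $\delta\in[1,5/3]$,
$$
C\log\sigma(m,\delta)=m\delta^2+o(1),\qquad C\log\tau_m=m+o(1).\tag{9}
$$
Indeed, $\sqrt C\,F_h(N,m)\ge\delta$ forces $N\ge e^{m/C}$. For such $N$ it is equivalent to
$$
C\log N\ge m\delta^2\big(1-\sqrt{m/(N-hm)}\big)^{-2}=m\delta^2+o(1).
$$

For small $C$, comparing indices now gives the following schedules.

- State $y$ plays $b$ when $N(y)=\tau_m$ and $c$ when $N(y)=\tau_m+1$, for $m\ge0$. Otherwise it plays $a$.
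- State $x$ first plays $b$ and then $a$. Afterwards, if $N(x,b)=m$ and $Q(x,b)=-\delta$, it plays $b$ exactly when $N(x)\ge\sigma(m,\delta)$.

We can choose $C$ arbitrarily small so that $\sigma(m,1)=\tau_m$ for all $m\ge1$. To see this, note that $\sigma(m,1)\le\tau_m$. If $N=\sigma(m,1)<\tau_m$, then $N\ge e^{2m}$ and
$$
F_2(N,m)<C^{-1/2}\le F_1(N,m).
$$
This interval has length $O(m\sqrt{\log N}\,N^{-3/2})$. These lengths have a finite sum over all $(m,N)$ with $N\ge e^{2m}$, so arbitrarily large values of $C^{-1/2}$ avoid every interval. Fix such a $C$, small enough for the estimates below.

*Every third play collides.* Call a play of $(x,b)$ a *collision* if $y$ then makes a mistake. A collision loses $5/3$, and any other play loses $2/3$. We show by induction that the collisions are exactly the plays numbered $3k+1$, $k\ge0$, and that play $3k+1$ occurs at $N(x)=\tau_{3k}$. Play $1$ occurs in the first episode and is a collision.

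Assume the claim through play $3k+1$, and write $m=N(x,b)$ and $\delta=-Q(x,b)$. After that play, the total loss of $(x,b)$ is $m+\frac23$, so
$$
m\delta^2=3k+\tfrac73+\tfrac4{9m}.
$$
If the next play is not a collision, then after it the total loss is $m+\frac13$, and
$$
m\delta^2=3k+\tfrac83+\tfrac1{9m}.
$$
Both values lie in $[3k+\frac73,\,3k+\frac{25}9]$. Apply (9) and (8) first to play $3k+2$ and then to play $3k+3$, which may occur at the very next visit to $x$. At each of these plays, $C\log N(x)$ and $C\log N(y)$ lie within $o(1)$ of that interval. Hence $\tau_{3k+2}+1<N(y)<\tau_{3k+3}$, and neither play is a collision.

Now $m=3k+3$ and $\delta=1$, so the next play occurs at $N(x)=\sigma(m,1)=\tau_m$. Let $B$ count the mistakes made so far at $y$. Until that play, $\ell_b=m$ and $\ell_c=B-m/3$, so
$$
\theta_c-\theta_b=N(y)-N(x)+\tfrac32(B-2m).
$$
Consider the value of $N(y)$ at that play.

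- If $N(y)<\tau_m$, then $B\le2m$. So $z$ has played $b$ with $\theta_c-\theta_b\le-1$, contradicting (7).
- If $N(y)>\tau_m+1$, then at some time after play $m$, state $z$ played $c$ with $N(y)=\tau_m+1$, $B=2m+1$ and $N(x)\le\tau_m$. At that time $\theta_c-\theta_b\ge5/2$, again contradicting (7).

Thus $N(y)\in\{\tau_m,\tau_m+1\}$ and the play is a collision, which completes the induction. One third of the plays collide, so $Q(x,b)\to-\frac23-\frac13=-1$. ∎
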